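\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\title{Factorization of Joint Probability Mass Functions with Few Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every strictly positive joint probability mass function (PMF) of $N$ variables, over an alphabet of any size $q\ge2$, is exactly a marginal of a product of $N+1$ parity check factors and factors of degree one. The earlier factorization takes $\frac{q^N-1}{q-1}-N$ parity checks and requires $q$ to be a prime power. For $N\ge 40$ the number $N+1$ cannot be lowered. If zero probabilities are allowed, the number of checks needed in the worst case is $\Theta(q^{N/2})$ for every fixed $q\ge3$, while for $q=2$ a factorization exists if and only if the support is an affine subspace. The lower bounds hold however many auxiliary variables are used.
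\end{abstract}

\section{Introduction}

A soft decoder marginalizes a product of parity check factors and factors of degree one \cite{kfl}. Bayramo\u{g}lu and Y\i lmaz \cite{by} showed that such products are universal. They factorized a joint PMF on $\GF^N(q)$ into
\[
M=\frac{q^N-1}{q-1}
\]
soft parity check interactions, and obtained from these a Tanner graph with $M-N$ check nodes. The soft decoder of the dual Hamming code is therefore a universal marginalization machine.

That result has three limitations. The number of checks is exponential in $N$. The alphabet size must be a prime power, and other sizes are left as an open direction in \cite{by}. Finally, the method takes logarithms, so the PMF must be strictly positive. The thesis \cite{thesis} makes the last assumption explicit. It finds shorter codes for special PMFs but keeps the dual Hamming code for general ones.

Related representations have been studied with other aims. Mont\'ufar and Rauh \cite{mr} reduce the number of hidden variables needed to approximate binary PMFs by pairwise interactions, but the number of interactions remains exponential. Bulatov et al.\ \cite{bdgjm} study which functions of binary variables can be written as sums of products of given factors. We are not aware of an earlier subexponential bound on the number of parity checks.

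We prove that $N+1$ checks suffice for every strictly positive PMF and every alphabet size, and that this is optimal for $N\ge40$. Over a field, the price is $N+2$ more auxiliary variables than in \cite{by}, and checks of large degree. The idea is to represent the PMF as the conditional distribution of the syndrome of weak noise.

We then drop positivity. For $q\ge3$ every PMF still has an exact factorization, but the worst-case number of checks rises to $\Theta(q^{N/2})$ for fixed $q$. For $q=2$ only affine supports are possible, and $N+1$ checks again suffice for them.

Section II gives the definitions. Section III constructs the factorizations and proves the lower bounds. Section IV draws the consequences for universal marginalization machines.

\section{Parity Check Factorizations}

The alphabet is a commutative ring $R$ with identity and with $q\ge2$ elements. One may take $R=\Z_q$ for any $q$, or $R=\GF(q)$ if $q$ is a prime power. Vectors are columns. The function $I(\cdot)$ is one at zero and vanishes elsewhere. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$.

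\begin{definition}\textbf{Parity Check Factorization:}
A parity check factorization (PCF) with $r$ checks of a function $p:R^N\to[0,\infty)$ is an identity
\begin{equation}\label{pcf}
p(\vect{x})=\prod_{i=1}^N f_i(x_i)\sum_{\vect{u}\in R^n}
I\Big(\vect{A}\vect{x}-\sum_{j=1}^n u_j\vect{h}_j\Big)\prod_{j=1}^n w_j(u_j),
\end{equation}
where $n$ is arbitrary, $\vect{A}\in R^{r\times N}$, $\vect{h}_j\in R^r$, and $f_i,w_j:R\to[0,\infty)$.
\end{definition}

The indicator in (\ref{pcf}) is a product of $r$ scalar parity check factors. Thus a PCF is a Tanner graph with $r$ check nodes and auxiliary variables $u_1,\dots,u_n$. The factorization of \cite{by} is of this form, with $r=n=M-N$.

Three elementary properties will be used. First, the product of two PCFs, written with disjoint auxiliary variables, is a PCF, and the numbers of checks add. Second, auxiliary variables with the same column $\vect{h}_j$ can be merged by convolving their weights. Hence we may assume $n\le q^r$. Third, since no cancellation occurs in (\ref{pcf}),
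\begin{equation}\label{support}
\supp p=\Big\{\vect{x}\in\prod_{i=1}^N\supp f_i:\ \vect{A}\vect{x}\in\Sigma\Big\},
\qquad \Sigma=\sum_{j=1}^n(\supp w_j)\,\vect{h}_j .
\end{equation}

We also need the following consequence of a theorem of van Emde Boas and Kruyswijk, which is proved in \cite[Sec.~1]{agp}.

\begin{lemma}\label{davenport}
Let $G$ be a finite abelian group with $qG=0$. Every sequence of at least $q(1+\ln|G|)$ elements of $G$ has a nonempty subsequence with sum zero.
\end{lemma}

\section{Factorization of Joint PMFs}

\subsection{Strictly Positive PMFs}

Fix a set $\set{G}\subseteq R^N$ such that every $\vect{x}\in R^N$ can be written as $\vect{x}=c_{\vect{x}}\vect{a}_{\vect{x}}$ with $c_{\vect{x}}\in R\setminus\{0\}$ and $\vect{a}_{\vect{x}}\in\set{G}$. Fix one such expression for each $\vect{x}$. The choice $\set{G}=R^N$ always works. Over a field we take the zero vector together with $M$ pairwise linearly independent vectors, so that $|\set{G}|=M+1$.

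\begin{theorem}\label{positive}
Every strictly positive PMF $p$ on $R^N$ has a PCF with $N+1$ checks. The auxiliary variables are $u_{\vect{a}}$, $\vect{a}\in\set{G}$, and $v$, and the checks are
\begin{equation}\label{checks}
\vect{x}=\sum_{\vect{a}\in\set{G}}u_{\vect{a}}\vect{a},
\qquad v=\sum_{\vect{a}\in\set{G}}u_{\vect{a}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=(\tau_{\vect{x}})_{\vect{x}\in R^N}$ be a vector of real parameters. Give $u_{\vect{a}}$ the weight
\[
w_{\vect{a}}(c)=\begin{cases}
1,& c=0,\\
\tau_{\vect{x}},& (\vect{a},c)=(\vect{a}_{\vect{x}},c_{\vect{x}})\text{ for some }\vect{x},\\
0,&\text{otherwise.}
\end{cases}
\]
This is well defined because $(\vect{a}_{\vect{x}},c_{\vect{x}})$ determines $\vect{x}$. Give $v$ the weight $1-I(v)$. Let $F_{\vect{x}}(\tau)$ be the total weight of the solutions of (\ref{checks}) with the given $\vect{x}$. It is a polynomial in $\tau$.

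The vector $\vect{u}=0$ has $v=0$ and contributes nothing. A vector whose only nonzero entry is $u_{\vect{a}}=c$ has $v=c\ne0$ and $\vect{x}=c\vect{a}$. Such vectors contribute exactly $\tau_{\vect{x}}$ to $F_{\vect{x}}$. All other terms have degree at least two. Therefore the map $F=(F_{\vect{x}})$ from $\mathbb{R}^{q^N}$ to itself satisfies $F(\tau)=\tau+o(\|\tau\|)$ at the origin.

By the inverse function theorem, for small $\delta>0$ the equation $F(\tau)=\delta p$ has a solution $\tau=\delta p+o(\delta)$. Since $p$ is strictly positive, so is $\tau$ when $\delta$ is small enough. All weights are then nonnegative, and taking $f_1=1/\delta$ and $f_i=1$ for $i>1$ gives (\ref{pcf}).
\end{proof}

\begin{ex}
Over $\GF(2)$ the weights have a closed form. Write $\tilde f(\vect{y})=\sum_{\vect{x}}(-1)^{\vect{x}^T\vect{y}}f(\vect{x})$ and put $\tau_{\vect{a}}=\tanh\theta(\vect{a})$. Only vectors $\vect{u}$ of odd weight contribute, so
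\[
\tilde F(\vect{y})=\frac12\prod_{\vect{a}}\big(1+(-1)^{\vect{a}^T\vect{y}}\tau_{\vect{a}}\big)
-\frac12\prod_{\vect{a}}\big(1-(-1)^{\vect{a}^T\vect{y}}\tau_{\vect{a}}\big)
=\frac{\sinh\tilde\theta(\vect{y})}{\prod_{\vect{a}}\cosh\theta(\vect{a})}.
\]
Hence $F$ is proportional to $p$ if $\tilde\theta=\arsinh(\delta\tilde p)$. As $|\arsinh s-s|\le|s|^3/6$ and $|\tilde p|\le1$, we have $\theta(\vect{a})\ge\delta p(\vect{a})-\delta^3/6$. Any $\delta>0$ with $\delta^2<6\min p$ works, and two fast Walsh--Hadamard transforms give the weights. For $N=10$ this PCF has $11$ checks, against $1013$ in \cite{by}.
\end{ex}

It is natural to ask whether the last check can be removed by choosing other columns and other factors of degree one. It cannot.

\begin{theorem}\label{optimal}
For every $R$ and every $N\ge40$, some strictly positive PMF on $R^N$ has no PCF with $N$ or fewer checks.
\end{theorem}

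\begin{proof}
Put $m=q^N$ and $k=\lfloor N/2\rfloor$. Let $\set{S}$ and $\set{T}$ be the sets of nonzero vectors supported on the coordinates $1,\dots,k$ and $k+1,\dots,2k$, respectively. Each has $L=q^k-1$ elements. We have $L\ge18N^2q^5$, because $2^{k-5}>18(2k+1)^2$ for $k\ge20$.

\emph{Step 1: Choice of the PMF.} For $\varphi:R^N\to[0,1]$ write
\[
\Delta_{\vect{z}}(\vect{s},\vect{t})=\varphi(\vect{z}+\vect{s}+\vect{t})+\varphi(\vect{z})-\varphi(\vect{z}+\vect{s})-\varphi(\vect{z}+\vect{t}).
\]
We choose $\varphi$ with two properties.
\begin{itemize}
\item[(i)] Its $m$ values are linearly independent over $\mathbb{Q}$.
\item[(ii)] For every $\vect{z}$ there is an $\vect{s}\in\set{S}$ such that $\Delta_{\vect{z}}(\vect{s},\vect{t})>0$ for more than $N^2q^5$ vectors $\vect{t}\in\set{T}$.
\end{itemize}
To see that it exists, draw the values independently and uniformly. Then (i) holds almost surely. Fix $\vect{z}$. Except with probability $(2/3)^L$, some $\vect{s}\in\set{S}$ has $\varphi(\vect{z}+\vect{s})\le1/3$. Condition on the values on $\vect{z}+\set{S}$ and fix such an $\vect{s}$. The events
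\[
\varphi(\vect{z}+\vect{t})\le1/3\ \text{ and }\ \varphi(\vect{z}+\vect{s}+\vect{t})>2/3\qquad(\vect{t}\in\set{T})
\]
are independent, have probability $1/9$, and imply $\Delta_{\vect{z}}(\vect{s},\vect{t})>0$. By Hoeffding's inequality, more than $L/18$ of them occur, except with probability $e^{-L/162}$. So (ii) fails with probability at most $2me^{-L/162}<1$.

Let $p$ be proportional to $e^{-T\varphi}$, where $T$ is sufficiently large in terms of $\varphi$. Suppose that $p$ has a PCF with at most $N$ checks. By adding zero rows we may assume $r=N$.

\emph{Step 2: Reduction to a minimum cost problem.} Let $\set{V}$ be the space of real functions of the form $\sum_i\ell_i(x_i)$. It has dimension $d=N(q-1)+1$ and is spanned by integer-valued functions. All $f_i$ are positive, so $\sum_i\ln f_i\in\set{V}$.

Suppose that $\vect{A}\vect{b}=0$ for some $\vect{b}\neq0$. By (\ref{pcf}), $\varphi$ is then the sum of an element of $\set{V}$ and a function invariant under translation by $\vect{b}$. Such sums form a space of dimension at most $d+m/2<m$ spanned by integer-valued functions. This contradicts (i). Hence $\vect{A}$ is invertible, and we may assume that it is the identity and that $n\le m$.

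Translate each $u_j$ and scale $w_j$ so that $w_j(0)=1=\max w_j$. For some $\vect{z}\in R^N$ and $\ell\in\set{V}$ we obtain
\[
e^{-T\varphi(\vect{z}+\vect{x})}=e^{-\ell(\vect{x})}\sum_{\vect{u}:\ \sum_j u_j\vect{h}_j=\vect{x}}\ \prod_j w_j(u_j).
\]
Define costs by $c_j(0)=0$, and $c_j(v)=\infty$ if $w_j(v)=0$. Choose the remaining costs $c_j(v)$ in the open intervals $(-\ln w_j(v),\,1-\ln w_j(v))$, linearly independent over $\mathbb{Q}$. They are positive. Let $\Gamma(\vect{x})$ be the minimum of $\sum_jc_j(u_j)$ subject to $\sum_ju_j\vect{h}_j=\vect{x}$. This minimum is finite and has a unique minimizer. The displayed sum lies between $e^{-\Gamma(\vect{x})}$ and $q^me^{m-\Gamma(\vect{x})}$, so
\begin{equation}\label{tropical}
|T\varphi(\vect{z}+\vect{x})-\Gamma(\vect{x})-\ell(\vect{x})|\le E_0,\qquad E_0=m(1+\ln q).
\end{equation}
We say that $\vect{x}$ \emph{uses} column $j$ if its minimizer has $u_j\ne0$.

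\emph{Step 3: Each column is used by at most $Nq^3$ points.} Otherwise, for some $j$, more than $Nq^2\ge(q-1)(d+1)$ cosets of $R\vect{h}_j$ contain a point that uses $j$. In each of these cosets choose such a point $\vect{x}$ with least $\Gamma(\vect{x})$. Let $v$ be the value of $u_j$ in its minimizer, and let $\vect{x}'=\vect{x}-v\vect{h}_j$.

Setting $u_j=0$ shows that $\Gamma(\vect{x}')\le\Gamma(\vect{x})-c_j(v)<\Gamma(\vect{x})$. Hence $\vect{x}'$ does not use $j$. Setting $u_j=v$ in the minimizer of $\vect{x}'$ gives the reverse inequality, so
\[
\Gamma(\vect{x})-\Gamma(\vect{x}')=c_j(v).
\]
Some $d+2$ cosets give the same $v$. Call their pairs $(\vect{x}_i,\vect{x}_i')$, $0\le i\le d+1$. All these points are distinct. The $d+1$ functionals
\[
\psi\mapsto\psi(\vect{x}_i)-\psi(\vect{x}_i')-\psi(\vect{x}_0)+\psi(\vect{x}_0'),\qquad1\le i\le d+1,
\]
are therefore linearly independent, and they vanish on $\Gamma$. Some nonzero integer combination $\Lambda$ of them also vanishes on $\set{V}$. Fix one such $\Lambda$ in advance for each tuple of distinct points.

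By (\ref{tropical}), $T|\Lambda(\varphi(\vect{z}+\cdot))|\le E_0\|\Lambda\|_1$. By (i), $\Lambda(\varphi(\vect{z}+\cdot))\ne0$. The pair $(\Lambda,\vect{z})$ lies in a finite set that does not depend on $T$, so this is impossible for large $T$.

\emph{Step 4: Contradiction.} Take $\vect{s}$ as in (ii). The terms $u_j\vect{h}_j$ with $u_j\ne0$ in its minimizer have no nonempty zero-sum subsequence, since deleting one would lower the cost. By Lemma~\ref{davenport}, $\vect{s}$ uses fewer than $q(1+N\ln q)\le Nq^2$ columns. By Step 3, at most $N^2q^5$ points share a column with $\vect{s}$. Hence some $\vect{t}\in\set{T}$ with $\Delta_{\vect{z}}(\vect{s},\vect{t})>0$ shares none.

Adding the two minimizers gives $\Gamma(\vect{s}+\vect{t})\le\Gamma(\vect{s})+\Gamma(\vect{t})$. Also $\Gamma(0)=0$, and $\ell(\vect{s}+\vect{t})+\ell(0)=\ell(\vect{s})+\ell(\vect{t})$ because $\vect{s}$ and $\vect{t}$ have disjoint supports. Now (\ref{tropical}) yields $T\Delta_{\vect{z}}(\vect{s},\vect{t})\le4E_0$. As $\Delta$ takes finitely many values, this is false for large $T$.
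\end{proof}

\subsection{PMFs with Zeros}

For an arbitrary PMF $p$, the weights $\tau=\delta p$ in the proof of Theorem~\ref{positive} give $F(\tau)/\delta\to p$ as $\delta\to0$. So $N+1$ checks approximate every PMF arbitrarily well. An exact factorization, however, must reproduce the support.

For $q\ge3$ we do this by splitting the variables into two halves. This device is known from the multiplicative complexity of Boolean functions, where it goes back to Nechiporuk; see also \cite{bpp}. The obstruction for $q=2$ is the standard fact that affine relations are closed under intersection and projection.

\begin{theorem}\label{zeros}
(a) If $q\ge3$, every PMF on $R^N$ has a PCF with at most
\[
2q^{\lfloor N/2\rfloor}+q^{\lceil N/2\rceil}+2N+1
\]
checks and $O(q^N)$ auxiliary variables.

(b) If $q=2$, a PMF has a PCF if and only if its support is an affine subspace. In that case $N+1$ checks suffice.
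\end{theorem}

\begin{proof}
(a) Choose $\gamma\in R\setminus\{0,-1\}$. For $s,t\in\{0,1\}$ we have $s+\gamma t=1+\gamma$ exactly when $s=t=1$. Hence one check $v=s+\gamma t$, with a new variable $v$ of weight $1-I(v-1-\gamma)$, forbids $s=t=1$. We call this an \emph{exclusion} of $s$ and $t$. Here $s$ and $t$ may be sums of variables, provided that they take values in $\{0,1\}$.

Write $\vect{x}=(\vect{x}',\vect{x}'')$ with $\vect{x}'\in R^k$, $k=\lfloor N/2\rfloor$. Order $R^k$, and introduce variables $e_\alpha$, $\alpha\in R^k$, each weighted by the indicator of $\{0,1\}$. For every $\alpha$ except the first, impose an exclusion of $\sum_{\alpha'<\alpha}e_{\alpha'}$ and $e_\alpha$. By induction all partial sums lie in $\{0,1\}$ and at most one $e_\alpha$ equals one. Impose also
\[
\sum_\alpha e_\alpha=1,\qquad \vect{x}'=\sum_\alpha e_\alpha\alpha,
\]
where the constant is an auxiliary variable whose weight is the indicator of $\{1\}$. These $q^k+k$ checks force $e_\alpha=I(\vect{x}'-\alpha)$. In the same way, $q^{N-k}+N-k$ checks force $e'_\beta=I(\vect{x}''-\beta)$ for $\beta\in R^{N-k}$.

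For each $\alpha$, impose an exclusion of $e_\alpha$ and $\sum_{\beta:\,p(\alpha,\beta)=0}e'_\beta$. If $p(\vect{x})>0$, exactly one assignment of the auxiliary variables contributes, and its weight is one. If $p(\vect{x})=0$, none does. We have a PCF of the indicator of $\supp p$ with $2q^k+q^{N-k}+N$ checks. Finally, $p$ is this indicator times a constant multiple of a strictly positive PMF, and Theorem~\ref{positive} applies to the latter.

(b) Every nonempty subset of $\GF(2)$ is affine, so the set (\ref{support}) is affine. Conversely, let the support be affine of dimension $d$. Its indicator needs $N-d$ checks. On the support, $p$ is a strictly positive function of $d$ free coordinates, which needs at most $d+1$ checks by Theorem~\ref{positive}.
\end{proof}

\begin{ex}
The uniform PMF on $\{(0,0),(0,1),(1,0)\}$ has no PCF over $\GF(2)$. Thus positivity cannot simply be omitted from the result of \cite{by}. Over $\GF(3)$ the same PMF needs only the check $v=x_1+x_2$, with weights that forbid the value $2$ for $x_1$, $x_2$ and $v$.
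\end{ex}

\subsection{The Number of Checks Forced by Zeros}

We now show that the order $q^{N/2}$ is necessary, by counting the sumsets $\Sigma$ in (\ref{support}). The difficulty is that $\Sigma$ may have exponentially many summands.

Over a field, the count can be derived from the additive basis conjecture of Jaeger, Linial, Payan and Tarsi \cite{jlpt}, recently proved by Keevash \cite{keevash}. We give a direct argument that works for every $R$. Its use of characters and disjoint information sets follows ideas of Alon, Linial and Meshulam \cite{alm}. The first lemma is a variant of Olson's bound on the number of subsequences with a given sum \cite{olson}.

Let $Q=\{0,\dots,q-1\}$.

\begin{lemma}\label{fibre}
Let $G$ be a finite abelian group with $qG=0$, and let $D\ge q(1+\ln|G|)$ be an integer. For any maps $a_j:Q\to G$, every nonempty fibre of the map $\vect{u}\mapsto\sum_{j=1}^na_j(u_j)$ has at least $q^{n-D}$ points.
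\end{lemma}

\begin{proof}
We use induction on $n$, the case $n\le D$ being trivial. Let $n>D$, and let $\vect{u}$ lie in the fibre $S$. Suppose that for every $j$ there is a value $v_j$ that the $j$th coordinate never takes on $S$. By Lemma~\ref{davenport}, the differences $a_j(v_j)-a_j(u_j)$ sum to zero over some nonempty set of indices. Replacing $u_j$ by $v_j$ at these indices gives a point of $S$, a contradiction. So some coordinate takes all $q$ values on $S$. Fixing it splits $S$ into $q$ nonempty fibres in $n-1$ variables.
\end{proof}

Let $\Phi$ be the additive group of maps $Q\to\Z_q$ that vanish at $0$, and let $P=|\Phi|$. A \emph{form} is an element $\xi\in\Phi^n$, regarded as the function $\xi(\vect{u})=\sum_j\xi_j(u_j)$. Its weight $\wt\xi$ is the number of nonzero components. With $\omega=e^{2\pi i/q}$, and with expectations and norms taken under the uniform distribution on $Q^n$, put
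\[
\hat g(\xi)=\E\big[g\,\omega^{\xi}\big],\qquad g:Q^n\to\mathbb{C}.
\]
The functions $\omega^\xi$ are in general not orthogonal, so we need a substitute for Parseval's identity. Biased forms on dense subsets of the cube are also studied in \cite{karam}. The tensorization step below is standard \cite{beckner}.

\begin{lemma}\label{fourier}
There are constants $0<\rho<1$ and $C\ge1$, depending only on $q$, with the following properties.

(a) $|\E\,\omega^\xi|\le\rho^{\wt\xi}$ for every form $\xi$.

(b) If $\E|g|\le1$, $|g|\le K$ and $b\ge C+1$, then
\[
\sum_{\xi\in\Phi^n}|\hat g(\xi)|^b\le K^C\exp(nP\rho^b).
\]
\end{lemma}

\begin{proof}
Put $\rho=1-\frac{1}{2q}(1-\cos\frac{\pi}{2q})$ and $C=2q^2\ln P$. Define $\sigma$ by $1/\sigma=1-C/b$. Then $1<\sigma\le b$ and $b/\sigma=C/(\sigma-1)$. We show that, for all $g$,
\begin{equation}\label{hy}
\sum_\xi|\hat g(\xi)|^b\le(1+P\rho^b)^n\|g\|_\sigma^b .
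\end{equation}

First let $n=1$, and normalize so that $\E|g|=1$. Jensen's inequality, for the probability measure with density $|g|$, gives
\[
\|g\|_\sigma^b\ge\exp\big(C\,\E[|g|\ln|g|]\big)\ge1 .
\]
If $\min|g|<1/2$, Pinsker's inequality gives $\E[|g|\ln|g|]\ge1/(2q^2)$. Then $\|g\|_\sigma^b\ge P$, and (\ref{hy}) holds because $|\hat g|\le1$.

Now let $\min|g|\ge1/2$ and $\xi\ne\xi'$. For suitable $\alpha,\alpha'$ of modulus one,
\[
|\hat g(\xi)|+|\hat g(\xi')|=\E\big[g\,(\alpha\omega^\xi+\alpha'\omega^{\xi'})\big].
\]
Since $\xi-\xi'$ is not constant, the angle between $\alpha\omega^\xi$ and $\alpha'\omega^{\xi'}$ is at least $\pi/q$ at some point of $Q$. There their sum has modulus at most $2\cos\frac{\pi}{2q}$. That point contributes at least $1/(2q)$ to $\E|g|$, so the displayed quantity is at most $2\rho$. Thus at most one coefficient exceeds $\rho$ in modulus, and (\ref{hy}) follows. For $g=1$ that coefficient is $\hat g(0)$, which proves (a) by independence of the coordinates.

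For $n>1$ put $g_\eta=\E_{u_n}[g\,\omega^{\eta(u_n)}]$, $\eta\in\Phi$, which is a function of the first $n-1$ variables. Minkowski's inequality with exponent $b/\sigma$, followed by the case $n=1$, gives
\[
\sum_\eta\|g_\eta\|_\sigma^b\le\Big(\E\Big[\Big(\sum_\eta|g_\eta|^b\Big)^{\sigma/b}\Big]\Big)^{b/\sigma}\le(1+P\rho^b)\|g\|_\sigma^b .
\]
Applying the induction hypothesis to each $g_\eta$ proves (\ref{hy}). Under the assumptions of (b), $\|g\|_\sigma^b\le K^{(\sigma-1)b/\sigma}=K^C$.
\end{proof}

\begin{lemma}\label{count}
For $r\ge1$, the number of subsets of $R^r$ of the form $A_1+\dots+A_n$, with $1\le|A_j|\le q$ and $n$ arbitrary, is $2^{O(r^2)}$.
\end{lemma}

\begin{proof}
We may assume that $r$ is large. We describe such a set $\Sigma$ with $O(r^2)$ bits. Put $\lambda=\lceil r\log_2q\rceil$. In a group of order at most $q^r$, a strictly monotone chain of subgroups has at most $\lambda$ steps.

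\emph{Step 1: Removing periods.} The subgroup $H=\{z:\Sigma+z=\Sigma\}$ has at most $\lambda$ generators, so it takes $O(r^2)$ bits. Let $G=R^r/H$. After a translation, which takes $O(r)$ bits, the image of $\Sigma$ in $G$ is $\Sigma_0=a(Q^n)$, where $a(\vect{u})=\sum_ja_j(u_j)$ and $a_j(0)=0$. Discard the maps $a_j$ that are identically zero. The set $\Sigma_0$ has no nonzero period.

For $\chi\in\hat G=\mathrm{Hom}(G,\Z_q)$ let $\xi_\chi$ be the form $\chi\circ a$. The homomorphism $\chi\mapsto\xi_\chi$ determines $a$, so it is enough to describe it.

\emph{Step 2: Finding biased forms.} Let $W$ be a proper subgroup of $\hat G$. Its annihilator $W^\perp$ contains some $z\ne0$. Choose $y\in(\Sigma_0+z)\setminus\Sigma_0$. The set
\[
S=a^{-1}(y+W^\perp)=\{\vect{u}:\xi_\eta(\vect{u})=\eta(y)\text{ for all }\eta\in W\}
\]
is nonempty. Let $g$ be its indicator divided by its density in $Q^n$. Then $\E g=1$. Lemma~\ref{fibre}, applied in $G/W^\perp$, gives $g\le K$, where $K=q^{\lceil q(1+r\ln q)\rceil}=2^{O(r)}$.

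Since $y\notin\Sigma_0$, orthogonality of the characters of $G$ gives
\[
\sum_{\chi\in\hat G}\omega^{-\chi(y)}\hat g(\xi_\chi)=0 .
\]
The summand is constant on cosets of $W$ and equals one on $W$. Hence the numbers $|\hat g(\xi_\chi)|$, one for each coset other than $W$, have sum at least one. Those not exceeding $e^{-\lambda-2}$ contribute less than $1/2$. Group the others into the intervals $(e^{-k},e^{1-k}]$, $1\le k\le\lambda+2$. We obtain an integer $k$ and a nonempty set $X$ of representatives of distinct cosets, other than $W$, such that
\begin{equation}\label{biased}
|X|\ge\frac{e^{k-1}}{2\lambda+4},\qquad |\hat g(\xi_\chi)|\ge e^{-k}\quad(\chi\in X).
\end{equation}

The indicator of $S$ equals $|W|^{-1}\sum_{\eta\in W}\omega^{\xi_\eta-\eta(y)}$. Lemma~\ref{fourier}(a) therefore gives $|\hat g(\xi_\chi)|\le K\max_{\eta\in W}\rho^{\wt\xi_{\chi+\eta}}$. So the representatives can be chosen with
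\[
\wt\xi_\chi\le\mu,\qquad \mu=\frac{\ln K+\lambda+2}{\ln(1/\rho)}=O(r).
\]
Applying this repeatedly shows that $\hat G$ is generated by at most $\lambda$ characters whose forms have weight at most $\mu$. Every coordinate is nonzero in one of these forms. Hence $n\le\lambda\mu=O(r^2)$.

\emph{Step 3: Ordering the coordinates.} Choose disjoint, possibly empty sets of coordinates $B_1,B_2,\dots$ with the following property: any $\xi_\chi$ that vanishes on $B_i$ vanishes at every coordinate outside $B_1\cup\dots\cup B_{i-1}$. To build $B_i$, add unused coordinates as long as one of them shrinks the subgroup $\{\chi:\xi_\chi\text{ vanishes on }B_i\}$. Thus $|B_i|\le\lambda$. Renumber the coordinates, once and for all, so that $B_1,B_2,\dots$ come in this order. This does not change $\Sigma_0$.

\emph{Step 4: The description.} We record $n$ and proceed in rounds, starting with $W=0$. At the start of a round, $\xi_\eta$ is known for all $\eta\in W$. If $W\ne\hat G$, record $y$ and $k$ from Step 2. This takes $O(r)$ bits and determines $g$. We next specify a list $\set{L}$ of $2^{O(r)}$ forms that contains $\xi_\chi$ for all $\chi$ in a nonempty set $X'\subseteq X$.

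If $k\le\sqrt r$, take $X'=X$ and $\set{L}=\{\xi:|\hat g(\xi)|\ge e^{-k}\}$. Lemma~\ref{fourier}(b) with $b=\sqrt r$ gives
\[
|\set{L}|\le e^{r}K^C\exp(nP\rho^{\sqrt r})=2^{O(r)}.
\]

If $k>\sqrt r$, put $J=\lceil(4(\mu+P\lambda)/k)^2\rceil$. Then $J=O((r/k)^2)=O(r)$. Call the components of a form beyond position $J\lambda$ its \emph{tail}. For each $i\le J$, the restriction of $\xi_\chi$ to $B_i$ determines the tail of $\xi_\chi$. For $\chi\in X$, one of these restrictions has weight at most $\mu/J$. With $\zeta=J^{-1/2}$, the number of tails that occur for $\chi\in X$ is therefore at most
\[
J\sum_{i\le\mu/J}\binom{\lambda}{i}P^i\le J\zeta^{-\mu/J}(1+\zeta P)^\lambda
\le J\exp\Big(\frac{\mu+P\lambda}{\sqrt J}\Big)\le Je^{k/4}.
\]
By (\ref{biased}), for large $r$ some tail is shared by a set $X'\subseteq X$ with $|X'|\ge e^{\sqrt r/2}$. Record this tail. It has weight at most $\mu$, so it takes $O(r\log r)$ bits.

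Let $\set{L}$ consist of the forms $\xi$ with this tail and with $|\hat g(\xi)|\ge e^{-k}$. Multiply $g$ by $\omega$ raised to the tail, and average over the tail variables. The result is a function $g'$ of at most $J\lambda$ variables, with $\E|g'|\le1$ and $|g'|\le K$. Its coefficients are the $\hat g(\xi)$ with the given tail. Lemma~\ref{fourier}(b) with $b=C+1+r/k$ gives
\[
|\set{L}|\le e^{kb}K^C\exp(J\lambda P\rho^b)=2^{O(r)},
\]
because $kb=O(r)$ and $J\rho^{r/k}=O(1)$.

In either case, go through $X'$. Whenever $\chi$ is outside the current subgroup, record $\chi$ and the index of $\xi_\chi$ in $\set{L}$, and adjoin $\chi$ to the subgroup. Each adjunction takes $O(r)$ bits. This ends the round.

There are at most $\lambda$ adjunctions in all, and at least one per round. A round with $k>\sqrt r$ multiplies $|W|$ by at least $e^{\sqrt r/2}$, so there are $O(\sqrt r)$ such rounds. The total length is $O(r^2)+O(r^{3/2}\log r)=O(r^2)$.
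\end{proof}

\begin{theorem}\label{lower}
There is a constant $c>0$, depending only on $q$, such that the following holds for all large $N$. All but at most $2^{q^N/2}$ of the $2^{q^N}$ subsets of $R^N$ are not the support of any PMF having a PCF with at most $cq^{N/2}$ checks. Consequently, for fixed $q\ge3$, the least number of checks that suffices for every PMF on $R^N$ is $\Theta(q^{N/2})$.
\end{theorem}

\begin{proof}
By adding zero rows, we may assume that there are exactly $r=\lfloor cq^{N/2}\rfloor$ checks. By (\ref{support}), the support is determined by the sets $\supp f_i$, the matrix $\vect{A}$ and the sumset $\Sigma$. By Lemma~\ref{count}, there are at most $2^{qN}q^{rN}2^{O(r^2)}$ possibilities. This is at most $2^{q^N/2}$ if $c$ is small and $N$ is large. The matching upper bound is Theorem~\ref{zeros}(a).
\end{proof}

\section{Universal Marginalization Machine}

Following \cite{by}, we ask for one code that serves all PMFs. Call a linear code \emph{universal} for a class of PMFs if every PMF in the class has a PCF whose checks are those of the code. Only the factors of degree one may depend on the PMF. With these factors as inputs, an exact symbolwise soft decoder returns the marginals of the PMF at the first $N$ positions.

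The checks (\ref{checks}) do not depend on $p$. Their matrix is
\begin{equation}\label{matrix}
\vect{H}=\begin{bmatrix}
-\vect{I}_N&\vect{a}_1&\cdots&\vect{a}_{|\set{G}|}&\vect{0}\\
\vect{0}^T&1&\cdots&1&-1
\end{bmatrix},
\end{equation}
where $\vect{a}_1,\dots,\vect{a}_{|\set{G}|}$ are the elements of $\set{G}$. Over $\GF(2)$ the middle block is the parity check matrix of the extended Hamming code. So a code of rate close to one can take the place of the dual Hamming code, whose rate is close to zero.

\begin{theorem}\label{umm}
(a) The code (\ref{matrix}) is universal for strictly positive PMFs on $R^N$. For $N\ge40$, no code with fewer checks is. Over a field its length is $M+N+2$, and every code universal for this class has length at least $M$.

(b) For fixed $q\ge3$, the least number of checks of a code universal for all PMFs on $R^N$ is $\Theta(q^{N/2})$. For $q=2$ and $N\ge2$, no such code exists.
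\end{theorem}

\begin{proof}
(a) The first two claims are Theorems~\ref{positive} and~\ref{optimal}, and the length is $N+|\set{G}|+1$. In a code of length $n'$, the inputs can be scaled to be PMFs on $R$. They then range over a set of dimension $n'(q-1)$. The represented PMF is a rational function of them, and a rational map does not increase dimension. Hence $n'(q-1)\ge q^N-1$.

(b) In the proof of Theorem~\ref{zeros}(a), neither $r$ nor $\vect{A}$ depends on $p$. Take the code with this $\vect{A}$ and with every vector of $R^r$ as an auxiliary column. Given $p$, merge equal columns of its PCF and give each unused column the weight $I(u)$. This proves the upper bound. The remaining claims follow from Theorems~\ref{lower} and~\ref{zeros}(b).
\end{proof}

These results concern exact representation. The Tanner graph of (\ref{matrix}) has cycles and checks of large degree, and we make no claim about iterative decoding on it. The single code constructed in part (b) has length doubly exponential in $N$, although each individual PMF needs only $O(q^N)$ of its columns.

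\section{Conclusion and Future Directions}

A strictly positive joint PMF over any finite alphabet factorizes exactly with $N+1$ parity checks, and for $N\ge40$ this number is optimal. Zero probabilities raise the worst case to $\Theta(q^{N/2})$ for fixed $q\ge3$, and can rule out a factorization for $q=2$.

We have not determined the minimum number of checks for small $N$, or the constant in Theorem~\ref{lower}. It would also be useful to know, for $q\ge3$, how few checks a code of length $O(q^N)$ can have while remaining universal for all PMFs.

\end{document}
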